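\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\Var}{{\mathbb V}{\rm ar}}
\newcommand{\Cov}{{\mathbb C}{\rm ov}}
\newcommand{\one}{{\boldsymbol 1}}
\newcommand{\dto}{\overset{\rm d}{\to}}
\newcommand{\vb}{\vspace{3mm}}
\renewcommand{\hat}{\widehat}

\begin{document}

\title[Asymptotic normality in a dynamic Erd\H{o}s-R\'enyi graph]{A short proof of asymptotic normality for the moment estimator in a dynamic Erd\H{o}s-R\'enyi random graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mandjes and Wang estimate the on- and off-time distributions of a dynamic Erd\H{o}s-R\'enyi graph from its edge count. Their main theorem identifies the normal limit of the estimator when these distributions are geometric. We give a short proof, which splits the fluctuations into three uncorrelated parts: births, deaths, and products of distinct edges. The calculation needs only second moments of single edges and one geometric series. It also shows that the covariance matrix of the estimator was misstated, and gives the correct one. A separate argument extends the limit theorem for the empirical moments to aperiodic on- and off-times of finite variance.
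\end{abstract}

\maketitle

\section{Introduction}

{\it Model.} A graph has $n\geqslant 1$ potential edges, which switch on and off in discrete time, independently of each other. The lengths of the on- and off-periods are independent copies of positive integer random variables $X$ and $Y$. Let $\one_j(k)$ indicate that edge $j$ is on at time $k$. The system is stationary, so we may let $k$ range over ${\mathbb Z}$. Only the edge count
\[A(k):=\sum_{j=1}^n\one_j(k),\qquad k=1,\ldots,K,\]
is observed. Except in Section~\ref{GEN}, $X$ and $Y$ are geometric with parameters $p,q\in(0,1)$. In each step a present edge then disappears with probability $p$, and an absent edge appears with probability $q$. With $\varrho:=q/(p+q)$ the probability that an edge is on,
\[s_0:=\E\,A(1)=n\varrho,\qquad s_1:=\E[A(1)A(2)]=n\varrho(1-p)+n(n-1)\varrho^2.\]

\vb

{\it Objective.} Mandjes and Wang \cite{MW} equate $s_0$ and $s_1$ to
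\[\hat\mu_0:=\frac1K\sum_{k=1}^K A(k),\qquad \hat\mu_1:=\frac1{K-1}\sum_{k=1}^{K-1}A(k)A(k+1),\]
and solve for $p$ and $q$. The solution, defined arbitrarily if $\hat\mu_0\in\{0,n\}$, is
\begin{equation}\label{est}
\hat p:=\frac{\Delta}{\hat\mu_0},\qquad \hat q:=\frac{\Delta}{n-\hat\mu_0},\qquad\text{where}\quad \Delta:=\hat\mu_0-\hat\mu_1+\Big(1-\frac1n\Big)\hat\mu_0^2.
\end{equation}
Our aim is a simple proof of their main theorem \cite[Proposition 1]{MW}. It consists of (i)~a central limit theorem for $(\hat\mu_0,\hat\mu_1)$, (ii)~a central limit theorem for $(\hat p,\hat q)$ with an explicit covariance matrix, and (iii)~explicit values for
\begin{equation}\label{lims}
v_0:=\lim_{K\to\infty}K\,\Var\,\hat\mu_0,\quad v_1:=\lim_{K\to\infty}K\,\Var\,\hat\mu_1,\quad c_{01}:=\lim_{K\to\infty}K\,\Cov(\hat\mu_0,\hat\mu_1).
\end{equation}

\vb

{\it Complications.} Normality itself comes from the textbook central limit theorem for finite Markov chains. The work lies in the covariances, since $v_1$ involves $\E[A(1)A(2)A(k)A(k+1)]$ for every $k$. In \cite{MW} these are computed from the binomial moments up to order four, three mixed moments of $A(1)$ and $A(2)$, and conditional moments at all lags. The outcome is then passed through the delta method.

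\vb

{\it Contributions.} We avoid these computations by using the individual edges in the proof, although the estimator cannot see them. Two pathwise identities show that the errors of $\hat\mu_0$, $\hat\mu_1$, $\hat p$ and $\hat q$ are, up to negligible terms, linear combinations of the same three uncorrelated averages. All three parts of the theorem can be read off from the variances of these averages.

Parts (i) and (iii), and the limiting variance of $\hat p$, are obtained as stated in \cite{MW}. The rest of part (ii) has to be corrected: the matrix given there is singular, whereas the true one never is. We prove the corrected statement for all $n$, $p$ and $q$, and Remark~\ref{CORR} confirms independently that the correction is needed.

We also give a short proof of the other proposition of \cite{MW}, on finiteness of \eqref{lims} for Pareto on- and off-times, and add the corresponding central limit theorem.

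\vb

{\it Literature.} Besides \cite{MW}, two groups of papers are relevant.
\begin{itemize}
\item[$\circ$] In time series analysis, $A(k)$ is McKenzie's binomial AR(1) process \cite{McK}. Normal limits for several estimators of its parameters are due to Cui and Lund \cite{CL} and to Wei\ss{} and Kim \cite{WK1,WK2}; the approach of \cite{WK1} is through higher-order joint moments and cumulants. The usual least squares and Yule-Walker estimators divide the sample autocovariance by the sample variance, whereas $1-\hat p-\hat q$ divides it by $\hat\mu_0(1-\hat\mu_0/n)$. Moment estimators for aggregated chains with more states are studied in \cite{BS}. The later papers \cite{HMW,GMPW} apply the delta method to other dynamic random graphs, and in \cite{GMPW} the covariances are again summed lag by lag.
\item[$\circ$] Our ingredients are classical. Centered transition counts and their orthogonality go back to Anderson and Goodman \cite{AG}. Separating one-edge terms from two-edge terms is Hoeffding's decomposition \cite{HOE}, and the variance of the two-edge part has the form of Bartlett's formula \cite{BAR}. What we add is that together they diagonalize the present problem.
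\end{itemize}

\vb

{\it Organization.} Section~\ref{PREL} recalls two standard facts, and Section~\ref{MAIN} states and proves the main theorem. Section~\ref{GEN} treats other on- and off-times, and Section~\ref{DISC} concludes. Appendix~\ref{AppA} translates our formulas into those of \cite{MW}. Appendix~\ref{AppB} proves, for completeness, the Markov chain central limit theorem.

\section{Preliminaries}\label{PREL}

Put $\lambda:=1-p-q\in(-1,1)$ and $\xi_j(k):=\one_j(k)-\varrho$. Given the history of all edges up to time $k$, the mean of $\xi_j(k+1)$ is $\lambda\,\xi_j(k)$. Hence, with $0^0=1$,
\begin{equation}\label{r}
r(h):=\E[\xi_j(0)\,\xi_j(h)]=\varrho(1-\varrho)\,\lambda^{|h|},\qquad h\in{\mathbb Z}.
\end{equation}

The second fact is Doeblin's central limit theorem; see \cite[Section I.16]{CHU}. Like \cite{MW}, we need only its finite-state case for the main theorem.

\begin{lemma}\label{CLT}
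Let $(S_k)$ be a stationary irreducible Markov chain. Suppose that the state space is finite, or more generally that it is countable and the return time to some state has a finite second moment. Let $U_k=\varphi(S_k,S_{k+1})\in{\mathbb R}^d$, with $\varphi$ bounded and $\E\,U_k=0$. Then the covariance matrix of $K^{-1/2}\sum_{k=1}^KU_k$ has a finite limit $\Gamma$, and this vector converges in distribution to ${\mathcal N}(0,\Gamma)$.
\end{lemma}

\section{Asymptotic normality for geometric on- and off-times}\label{MAIN}

We work with the centered number of births, the centered number of deaths, and the sum of cross products:
\begin{align*}
B_k&:=\sum_{j}\big(1-\one_j(k)\big)\one_j(k+1)-q\big(n-A(k)\big),\\
D_k&:=\sum_{j}\one_j(k)\big(1-\one_j(k+1)\big)-p\,A(k),\\
C_k&:=\sum_{i\ne j}\xi_i(k)\,\xi_j(k+1).
\end{align*}
Their asymptotic variances will turn out to be
\begin{gather*}
V_B:=n(1-\varrho)\,q(1-q),\qquad V_D:=n\varrho\,p(1-p),\\
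V_C:=n(n-1)\,\varrho^2(1-\varrho)^2\Big(1+\lambda^2+\frac{4\lambda^2}{1-\lambda^2}\Big).
\end{gather*}
We also write $g:=1-p+2(n-1)\varrho$.

\begin{proposition}\label{P1}
Let $n\geqslant1$ and $p,q\in(0,1)$. Then the limits \eqref{lims} exist, and the following statements hold as $K\to\infty$.
\begin{itemize}
\item[(i)] The empirical moments satisfy
\[\sqrt K\begin{pmatrix}\hat\mu_0-s_0\\ \hat\mu_1-s_1\end{pmatrix}\dto{\mathcal N}\left(0,\begin{pmatrix}v_0&c_{01}\\c_{01}&v_1\end{pmatrix}\right).\]
\item[(ii)] The estimators satisfy
\[\sqrt K\begin{pmatrix}\hat p-p\\ \hat q-q\end{pmatrix}\dto{\mathcal N}(0,\Sigma),\qquad
\Sigma:=\frac1{n^2}\begin{pmatrix}\dfrac{V_D+V_C}{\varrho^2}&\dfrac{V_C}{\varrho(1-\varrho)}\\[4mm]\dfrac{V_C}{\varrho(1-\varrho)}&\dfrac{V_B+V_C}{(1-\varrho)^2}\end{pmatrix}.\]
\item[(iii)] The limits \eqref{lims} are
\begin{gather*}
v_0=\frac{V_B+V_D}{(p+q)^2}=n\,\frac{pq(2-p-q)}{(p+q)^3},\qquad c_{01}=g\,v_0+\frac{V_D}{p+q},\\
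v_1=g^2v_0+\frac{2g\,V_D}{p+q}+V_D+V_C.
\end{gather*}
\end{itemize}
\end{proposition}

\begin{proof}
Let $\bar B,\bar D,\bar C$ be the averages of $B_k,D_k,C_k$ over $k=1,\ldots,K$.

\medskip

{\it Step 1: two identities.} The edge count changes by births minus deaths, and $nq=(p+q)s_0$, so
\begin{equation}\label{id1}
A(k+1)-A(k)=B_k-D_k-(p+q)\big(A(k)-s_0\big).
\end{equation}
In $A(k)A(k+1)=\sum_{i,j}\one_i(k)\one_j(k+1)$, the terms with $i=j$ count the surviving edges, of which there are $(1-p)A(k)-D_k$. Substituting $\one=\varrho+\xi$ in the terms with $i\ne j$ gives
\begin{equation}\label{id2}
A(k)A(k+1)-s_1=g\big(A(k)-s_0\big)-D_k+C_k+(n-1)\varrho\,\big(A(k+1)-A(k)\big).
\end{equation}
Average both identities over $k$. The increments $A(k+1)-A(k)$ telescope, and we find
\begin{equation}\label{lin}
\hat\mu_0-s_0=\frac{\bar B-\bar D}{p+q}+O(1/K),\qquad \hat\mu_1-s_1=g\,(\hat\mu_0-s_0)-\bar D+\bar C+O(1/K).
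\end{equation}
The error bounds are deterministic, because $0\leqslant A(k)\leqslant n$.

\medskip

{\it Step 2: three variances.} Given the history up to time $k$, the variables $B_k$ and $D_k$ are independent centered binomials, with variances $(n-A(k))\,q(1-q)$ and $A(k)\,p(1-p)$. Earlier $B$'s and $D$'s are determined by that history. So all the $B_k$ and $D_k$ are mutually uncorrelated, with variances $V_B$ and $V_D$.

Next, a product has mean zero if some edge enters it only through one factor $\xi$. Every term of $C_k$ involves two edges, while $B_\ell$ and $D_\ell$ are sums of one-edge terms. So $C_k$ is centered, and it is uncorrelated with $B_\ell$ and $D_\ell$ for all $\ell$. For the same reason, a term of $C_0$ and a term of $C_h$ are uncorrelated unless they involve the same two edges, in the same or in the opposite order. Thus
\[\E[C_0C_h]=n(n-1)\big(r(h)^2+r(h+1)\,r(h-1)\big).\]
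By \eqref{r}, the last bracket is $\varrho^2(1-\varrho)^2$ times $1+\lambda^2$ if $h=0$, and times $2\lambda^{2|h|}$ otherwise. Therefore $K\,\Var\,\bar C\to\sum_{h\in{\mathbb Z}}\E[C_0C_h]=V_C$.

Lemma~\ref{CLT}, applied to the chain $(\one_1(k),\ldots,\one_n(k))$ on $\{0,1\}^n$, now gives
\[\sqrt K\,(\bar B,\bar D,\bar C)\dto(N_B,N_D,N_C),\]
where $N_B,N_D,N_C$ are independent centered normal variables with variances $V_B,V_D,V_C$.

\medskip

{\it Step 3: reading off the limits.} By \eqref{lin}, the vector $\sqrt K(\hat\mu_0-s_0,\hat\mu_1-s_1)$ converges in distribution, and with its covariance matrix, to
\begin{equation}\label{Z}
Z_0:=\frac{N_B-N_D}{p+q},\qquad Z_1:=gZ_0-N_D+N_C.
\end{equation}
This proves (i) and (iii).

The polynomial $(1-p)x+(1-1/n)x^2$ has value $s_1$ and slope $g$ at $x=s_0$. Since $(\hat\mu_0-s_0)^2=O_\PP(1/K)$, it follows from \eqref{est} and \eqref{lin} that
\begin{align*}
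\Delta-p\,\hat\mu_0&=s_1+g(\hat\mu_0-s_0)-\hat\mu_1+O_\PP(1/K)=\bar D-\bar C+O_\PP(1/K),\\
\Delta-q(n-\hat\mu_0)&=\Delta-p\,\hat\mu_0+(p+q)(\hat\mu_0-s_0)=\bar B-\bar C+O_\PP(1/K).
\end{align*}
Divide by $\hat\mu_0$ and $n-\hat\mu_0$, which tend in probability to $n\varrho$ and $n(1-\varrho)$. We obtain
\[\sqrt K\,(\hat p-p,\ \hat q-q)\dto\Big(\frac{N_D-N_C}{n\varrho},\ \frac{N_B-N_C}{n(1-\varrho)}\Big),\]
which is (ii).
\end{proof}

\begin{remark}\label{CORR}
In \cite[Proposition 1(ii)]{MW} the covariance matrix is given as
\[\sigma^2\begin{pmatrix}1&q/p\\q/p&q^2/p^2\end{pmatrix},\qquad \sigma^2=\Var(\gamma_0Z_0+\gamma_1Z_1),\]
with $\gamma_0=s_1/s_0^2+1-1/n=g/s_0$ and $\gamma_1=-1/s_0$. By \eqref{Z}, $\sigma^2=\Sigma_{11}$. The matrix as a whole cannot be right, for it would force $\sqrt K(p\hat q-q\hat p)\to0$ in probability. Yet \eqref{est} gives the exact relation
\[p\hat q-q\hat p=(p+q)(\hat p+\hat q)\,(\hat\mu_0-s_0)/n,\]
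and $\sqrt K(\hat\mu_0-s_0)$ has a normal limit with variance $v_0>0$. The slip is the assertion that the gradient of $\hat q$ is $q/p$ times that of $\hat p$. It overlooks the fluctuations of the ratio $\hat q/\hat p=\hat\mu_0/(n-\hat\mu_0)$. \hfill$\Diamond$
\end{remark}

\begin{remark}
The first experiment in \cite[Section 5]{MW} has $p=0.3$, $q=0.8$, $n=100$ and $K=10^5$. Proposition~\ref{P1} predicts standard deviations $0.00090$ for $\hat p$ and $0.00236$ for $\hat q$, and the reported values are $0.0009$ and $0.0024$. The singular matrix predicts $0.00239$ for $\hat q$, so these figures could not reveal the discrepancy. It is evident for $n=1$, where $V_C=0$ and the limiting correlation is $0$ instead of $1$. \hfill$\Diamond$
\end{remark}

\section{Beyond geometric on- and off-times}\label{GEN}

Proposition 2 of \cite{MW} states that the limits \eqref{lims} are finite if $X$ and $Y$ both have tails of the form $\PP(\,\cdot\geqslant i)=c^\alpha/(c+i-1)^\alpha$, each with its own $c>0$ and $\alpha>2$. The proof uses Tauberian theory, and is written out for $v_0$ and non-integer exponents. These distributions have finite variance and charge every positive integer, so the next result contains that proposition. We keep the notation $s_0=\E\,A(1)$ and $s_1=\E[A(1)A(2)]$.

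The proof uses the epochs at which all edges switch on together, which appear in \cite[Remark 1]{MW}. We control their spacing with Feller's generating functions for recurrent events \cite{FEL}. Related moment bounds for independent renewal processes are known from coupling theory \cite{PIT}, and a central limit theorem for a single renewal sequence is in \cite{ZAM}.

\begin{proposition}\label{P2}
Suppose that $\E X^2$ and $\E Y^2$ are finite, and that the support of $X+Y$ has greatest common divisor $1$. Then the limits \eqref{lims} exist and are finite, and the convergence in Proposition~{\rm\ref{P1}(i)} holds.
\end{proposition}

\begin{proof}
Describe an edge by its status and the remaining length of its current period. This is a stationary irreducible Markov chain. Its return time to the state $o$, the last slot of an off-period, is distributed as $L:=X+Y$. The chain is thus aperiodic, so the joint chain of the $n$ edges is irreducible. Let $L_*$ be the return time of the joint chain to $(o,\ldots,o)$. By Lemma~\ref{CLT} with $U_k=(A(k)-s_0,\,A(k)A(k+1)-s_1)$, it suffices to show that $\E L_*^2<\infty$.

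Let $u_k$ be the $k$-step transition probability from $o$ to $o$. Put $H(z):=\sum_{k\geqslant0}\PP(L>k)z^k$, and define $H_*$ in the same way from $L_*$. For $|z|<1$ the renewal equations read
\begin{equation}\label{ren}
\sum_{k\geqslant0}u_kz^k=\frac1{(1-z)H(z)},\qquad\sum_{k\geqslant0}u_k^nz^k=\frac1{(1-z)H_*(z)}.
\end{equation}
On the closed unit disc $H$ is continuous. It has no zero there, since $H(1)=\mu:=\E L$, and since aperiodicity gives $(1-z)H(z)=1-\E z^L\ne0$ for $z\ne1$. Moreover $|\mu-H(z)|\leqslant|1-z|\sum_k k\,\PP(L>k)$, and this sum is finite. Hence
\[\sum_{k\geqslant0}(u_k-\mu^{-1})z^k=\frac{\mu-H(z)}{\mu\,(1-z)H(z)}\]
is bounded on the open disc. By Parseval's identity, $\sum_k(u_k-\mu^{-1})^2<\infty$. As
\[u_k^n-\mu^{-n}=n\mu^{1-n}(u_k-\mu^{-1})+O\big((u_k-\mu^{-1})^2\big),\]
the series $\sum_k(u_k^n-\mu^{-n})z^k$ is bounded on $[0,1)$ as well. By \eqref{ren}, this means that $1/H_*(z)=\mu^{-n}+O(1-z)$ as $z\uparrow1$. So $H_*(1)=\mu^n$, and $(H_*(1)-H_*(z))/(1-z)$ stays bounded. By monotone convergence $\sum_k k\,\PP(L_*>k)<\infty$, that is, $\E L_*^2<\infty$.
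\end{proof}

\section{Discussion and concluding remarks}\label{DISC}

The decomposition shows what the estimator \eqref{est} loses by seeing only the edge count. An observer of the individual edges could estimate $p$ by the number of deaths divided by $\sum_kA(k)$, and $q$ likewise from the births. The errors would be exactly $\bar D/\hat\mu_0$ and $\bar B/(n-\hat\mu_0)$. The estimators $\hat p$ and $\hat q$ carry these errors plus a common one, caused by $\bar C$. Since $V_B$ and $V_D$ are of order $n$ and $V_C$ is of order $n^2$, the common error dominates in a large graph. This is why $\Sigma$ is then close to singular, and why it does not tend to zero as $n$ grows.

\appendix

\section{Agreement with the formulas of Mandjes and Wang}\label{AppA}

This appendix is not used in the proof of Proposition~\ref{P1}. It checks that our values of $v_1$ and $c_{01}$ are those of \cite[(17) and (19)]{MW}. Write
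\[{\mathfrak m}_i:=\E[A(1)A(2)^i],\qquad V:=n\varrho(1-\varrho),\qquad b:=\lambda(1-2\varrho)+n\varrho(1+\lambda).\]
After cancelling powers of $\lambda$, the formulas of \cite{MW} read $c_{01}=2bV/(1-\lambda)$ and
\begin{equation}\label{old}
v_1=\Var[A(1)A(2)]+\frac{2b\,({\mathfrak m}_2-n\varrho\,{\mathfrak m}_1)}{1-\lambda}+\frac{2\lambda\,\E[A(1)A(2)\,Q]}{1-\lambda^2},
\end{equation}
where $Q:=A(2)^2+(2\varrho-1-2n\varrho)A(2)+n(n-1)\varrho^2=\sum_{i\ne j}\xi_i(2)\xi_j(2)$.

Put $a:=(n-1)\varrho$ and $M:=aB_1-(a+1)D_1$. Then $b=g-a(1-\lambda)=1-p+a(1+\lambda)$. From $V_D=V(1-\lambda)(1-p)$ and $V_B+V_D=V(1-\lambda^2)$ we get
\[v_0=V\,\frac{1+\lambda}{1-\lambda},\qquad \Cov(B_1-D_1,M)=aV_B+(a+1)V_D=(1-\lambda)\,bV.\]
By \eqref{Z}, $Z_1=bZ_0+aN_B-(a+1)N_D+N_C$. Our values are therefore
\begin{equation}\label{new}
c_{01}=b\,v_0+bV=\frac{2bV}{1-\lambda},\qquad v_1=b^2v_0+2b^2V+\Var\,M+V_C.
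\end{equation}
To evaluate \eqref{old}, rewrite \eqref{id1} and \eqref{id2} as
\[A(2)-s_0=\lambda(A(1)-s_0)+B_1-D_1,\qquad A(1)A(2)-s_1=b(A(1)-s_0)+M+C_1.\]
The orthogonality arguments of Step 2 give
\begin{gather*}
\Var[A(1)A(2)]=b^2V+\Var\,M+\E\,C_1^2,\qquad {\mathfrak m}_2-n\varrho\,{\mathfrak m}_1=\lambda bV+(1-\lambda)bV=bV,\\
\E[A(1)A(2)\,Q]=\E[C_1Q]=2n(n-1)\,r(0)\,r(1).
\end{gather*}
The last term of \eqref{old} is thus $V_C-\E\,C_1^2$. Since $V+2V/(1-\lambda)=v_0+2V$, the expressions \eqref{old} and \eqref{new} coincide.

For $\lambda=0$ they give $v_1=V^2+4s_0^2V$ and $c_{01}=2s_0V$. The remark closing \cite[Appendix A]{MW} lists smaller values for this case, because it omits the covariances of $A(1)A(2)$ with $A(2)A(3)$ and with $A(2)$.

\section{Proof of the Markov chain central limit theorem}\label{AppB}

We derive Lemma~\ref{CLT} from the central limit theorem for iid vectors, by Doeblin's classical decomposition into cycles. Let $T_0<T_1<\cdots$ be the times $k\geqslant1$ at which the chain visits the given state, and put
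\[L_i:=T_i-T_{i-1},\qquad W_i:=\sum_{T_{i-1}\leqslant k<T_i}U_k.\]
The pairs $(L_i,W_i)$ are iid, square integrable and independent of $T_0$. The cycle formula for the stationary law gives $\E W_1=\E L_1\,\E U_1=0$ and $\PP(T_0=k)=\PP(L_1\geqslant k)/\E L_1$. In particular $\E T_0<\infty$. Let $N:=\min\{i\geqslant0:T_i>K\}\leqslant K$ and $m:=\lfloor K/\E L_1\rfloor$.

First,
\[\Big|\sum_{k=1}^KU_k-\sum_{i=1}^NW_i\Big|\leqslant\|\varphi\|_\infty\Big(\min\{T_0,K\}+\max_{i\leqslant K}L_i\Big),\]
and the right-hand side has second moment $o(K)$. Indeed, $\min\{T_0,K\}^2/K$ tends to $0$ and is dominated by $T_0$, while $\E\max_{i\leqslant K}L_i^2\leqslant x^2+K\,\E[L_1^2;L_1>x]$ for every $x>0$.

Second, the event $\{i\leqslant N\}=\{T_{i-1}\leqslant K\}$ is determined before cycle $i$ starts. So
\[\E\,\Big|\sum_{i=1}^NW_i-\sum_{i=1}^mW_i\Big|^2=\E|W_1|^2\;\E|N-m|.\]
This too is $o(K)$, since $N/K\leqslant1$ and $N/K\to1/\E L_1$ almost surely.

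The difference between $K^{-1/2}\sum_{k\leqslant K}U_k$ and $K^{-1/2}\sum_{i\leqslant m}W_i$ therefore tends to $0$ in mean square. Both claims follow, with $\Gamma=\E[W_1W_1^\top]/\E L_1$. \hfill$\Box$

\end{document}
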